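\documentclass{article}
\usepackage{amsmath,amssymb}

\let\eps\varepsilon
\let\phi\varphi
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\par\medbreak\noindent{\bf Proof\enskip}\ignorespaces}
{\enspace\hfill$\square$\par\medbreak}

\begin{document}
\title{\bf Traces of minimal qualified sets\\ and the complexity of access structures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complexity of the universal access structure with $n$ minimal qualified
sets is known up to a logarithmic factor. We determine, up to a factor
$O(\log^2n)$, the achievable share sizes of every structure in which each
minimal qualified set has a member belonging to no other one. In such a
structure the total relative share size of any set of participants is at
least the number of nonempty traces the minimal qualified sets leave on it.
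Conversely, in an arbitrary structure, sizes satisfying these inequalities
are achieved by a linear scheme within a factor $O(\log^2n)$. A lower bound
valid for all perfect schemes shows that a factor of order $\log n$ is
sometimes necessary. As applications we find, up to a factor $O(\log n)$,
the largest complexity in two classes. It is $n^{1-1/d}/d$ when the minimal
qualified sets have VC dimension at most $d$, where $2\le d\le\log_2n$, and
it is $n^{2/3}$ when no three of them form a universal structure.

\noindent{\bf Keywords:} secret sharing; complexity; entropy method; traces;
VC dimension.

\noindent{\bf MSC numbers:} 94A62, 94A17, 05D05.
\end{abstract}

\section{Introduction}

Let $\Gamma$ be an access structure with minimal qualified sets
$A_1,\dots,A_n$. Its {\it complexity} $\sigma(\Gamma)$ is the infimum, over
all perfect schemes realizing it, of the largest share entropy divided by the
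entropy of the secret. A collection of $u$ minimal qualified sets is {\it
universal} if all $2^u$ regions of its Venn diagram contain a participant.
Csirmaz \cite{universal} proved that the structure $\mathcal U_n$ in which
all $n$ sets form a universal collection has complexity between $n/\log_2n$
and $n/e$ asymptotically. We ask how much his upper bound, and the method
behind his lower bound, can be improved when some regions are empty.

The {\it trace} of $A_j$ on a set $X$ of participants is $A_j\cap X$. Write
$t(X)$ for the number of different nonempty traces on $X$, and call
$$
   \rho(\Gamma)=\max_{X\ne\emptyset}\frac{t(X)}{|X|}
$$
the {\it trace density}. A participant is {\it private} if it belongs to
exactly one $A_j$, and $\Gamma$ is {\it irredundant} if every $A_j$ has a
private member. Thus only $n$ of the $2^n$ regions are required to be
nonempty, and the others are arbitrary. Our main result is that every
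irredundant structure with $n\ge2$ satisfies
\begin{equation}\label{eq:main}
   \rho(\Gamma)\le\sigma(\Gamma)\le22\lceil\log_2n\rceil^2\rho(\Gamma).
\end{equation}
More generally, Theorems \ref{thm:upper} and \ref{thm:lower} describe all
achievable vectors of share sizes of such a structure within the same factor.
The upper bound holds for every access structure. The lower bound does not,
as threshold structures show.

The first inequality in (\ref{eq:main}) is what the {\em independent sequence
method} \cite{tight,csirmaz} gives, and that method never gives more than
$\rho+1$. So on irredundant structures no argument, whatever information
inequalities it uses, can beat the method by more than a factor
$O(\log^2n)$. In Theorem \ref{thm:gap} we do beat it by a factor of order
$\log n$, on structures with $\rho=\Theta(n^\alpha)$ for any fixed
$0\le\alpha<1$. The last section shows that the linear upper bound drops by a
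power of $n$ as soon as universal collections of some fixed size are
excluded. We find the exact exponent when this size is three, and also when
the VC dimension is a given $d\ge2$. The gap for $\mathcal U_n$ itself is not
narrowed here, and we do not know whether the square in (\ref{eq:main}) is
needed.

Structures with $n\le4$ were studied in \cite{minimal34,minimal4}. For large
$n$ the standard upper bounds are $n/e$ and the largest number of minimal
qualified sets containing one participant \cite{BL}; both can be linear in
$n$ while $\rho$ is bounded. Williamson \cite{williamson} recently removed
the logarithm from the lower bound of \cite{csirmaz}, which is in terms of
the number of participants, but his structures have exponentially many
minimal qualified sets. Our scheme is inspired by spanning paths of low
crossing number \cite{CW}, and its analysis by the sampling proof of
Haussler's packing lemma \cite{haussler}. Those tools can also be used to
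derive the upper bound of Theorem \ref{thm:vc}; for (\ref{eq:main}) we build
a tree directly, which avoids the logarithmic cost of turning a path into a
tree. The examples in the last section are variants of those of Csirmaz
\cite{universal} and Beimel \cite{beimel}.

\section{Traces}

This section fixes the notation and records two simple properties of traces.
Logarithms are in base $2$. We assume that $n\ge2$ and that the set of
participants is $P=A_1\cup\dots\cup A_n$. Unions are denoted by
juxtaposition. Given a perfect scheme, $f(A)$ is the joint entropy of the
shares in $A$ divided by the entropy of the secret.

A function $x:P\to\mathbb R$ is {\it admissible} if
$$
   \sum_{p\in X}x(p)\ge t(X)\quad\mbox{for all }X\subseteq P.
$$
Such a function is at least $1$ everywhere, and $\rho(\Gamma)$ is the
smallest admissible constant.

An {\it independent sequence} of length $m$ on $X$ consists of sets
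$B_0\subseteq\dots\subseteq B_m\subseteq P\setminus X$ and
$C_1,\dots,C_m\subseteq X$ such that $B_iC_i$ is qualified and $B_{i-1}C_i$
is not. The method infers $f(X)\ge m$ when $X$ is qualified, and
$f(X)\ge m-1$ otherwise, and then divides by $|X|$. By the following claim
the outcome is at most $\rho(\Gamma)+1$.

\begin{claim}\label{claim:limit}
An independent sequence on $X$ has length at most $t(X)+1$.
\end{claim}
\begin{proof}
Choose a minimal qualified set inside each $B_iC_i$. If the sets chosen for
$i<i'$ had the same trace on $X$, then the first of them would lie in
$B_iC_{i'}\subseteq B_{i'-1}C_{i'}$, which is unqualified. So the traces are
different, and at most one of them is empty.
\end{proof}

\begin{claim}\label{claim:private}
If all members of $Z$ are private, then $t(X)\le t(X\setminus Z)+|X\cap Z|$.
\end{claim}
\begin{proof}
At most $|X\cap Z|$ minimal qualified sets meet $X\cap Z$. Each of the others
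has the same trace on $X$ as on $X\setminus Z$.
\end{proof}

\section{Upper bound}

Throughout this section $\Gamma$ is arbitrary. We attach a scheme to every
hierarchy of the minimal qualified sets, and then find a good hierarchy by
sampling participants.

By a {\it tree} we mean a rooted tree with leaves $1,\dots,n$ in which every
inner node has two children. A node is {\it full} for the participant $p$ if
$p\in A_j$ for every leaf $j$ at or below it. A full node is {\it maximal} if
it is the root or its parent is not full. Let $c_T(p)$ be the number of
maximal full nodes of the tree $T$.

\begin{lemma}\label{lemma:scheme}
{\rm(a)} For every tree $T$ there is a linear scheme realizing $\Gamma$ with
a one-bit secret in which $p$ receives $c_T(p)$ bits.

{\rm(b)} Let $y:P\to\mathbb R$. Suppose that for every strictly positive
probability distribution $w$ on $P$ some tree satisfies
$\sum_pw(p)c_T(p)\le\sum_pw(p)y(p)$. Then for every $\eps>0$ there is a
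linear scheme realizing $\Gamma$ with $f(p)\le y(p)+\eps$ for all $p$.
\end{lemma}
\begin{proof}
(a) Let $D_v$ be the set of participants for which $v$ is a maximal full
node. The sets $D_v$ along the path from the root to the leaf $j$ partition
$A_j$. For a leaf $v$ the set $D_v$ is nonempty, as no $A_j$ contains
another. Define monotone formulas by $F_v=\bigwedge_{p\in D_v}p$ for a leaf,
and by
$$
   F_v=(F_{v'}\vee F_{v''})\wedge\bigwedge_{p\in D_v}p
$$
for a node with children $v'$ and $v''$. By distributivity the formula at the
root is equivalent to $\bigvee_j\bigwedge_{p\in A_j}p$, and $p$ occurs in it
$c_T(p)$ times. The construction of Benaloh and Leichter \cite{BL} turns a
monotone formula into a perfect linear scheme for one bit, in which a
participant receives one bit for each occurrence.

(b) There are finitely many trees, so by continuity the assumption holds for
all distributions $w$. The minimax theorem gives a distribution on trees with
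$\E\,c_T(p)\le y(p)$ for all $p$. Approximate it by rational probabilities
$m_T/m$, take a secret of $m$ uniform bits, and share $m_T$ of them,
independently, by the scheme of $T$.
\end{proof}

For $a,b\ge0$ put
$$
   \phi(a,b)=a\log\frac{a+b}a+b\log\frac{a+b}b,
$$
where a term with a zero coefficient is zero. This is $a+b$ times the entropy
of a bit with odds $a:b$. It is nondecreasing in $a$, since the partial
derivative is $\log((a+b)/a)$. Call a binary tree with $\ell$ leaves {\it
balanced} if its depth is $\lceil\log\ell\rceil$.

\begin{lemma}\label{lemma:balanced}
A balanced tree has $a$ black and $b$ white leaves. Call a node black if all
leaves at or below it are black. Then at most $4\phi(a,b)$ black nodes have a
parent which is not black.
\end{lemma}
\begin{proof}
Let $\ell=a+b$, and let $q$ be the number in question. If $ab=0$ then $q=0$.
If $0<a\le b$ then $q\le a\le a\log(\ell/a)$. Suppose that $0<b<a$. The nodes
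counted have different parents, and each such parent has a white leaf below
it. At depth $i$ there are at most $\min\{2^i,b\}$ such parents, and there
are none unless $2^i<\ell$. The depths with $2^i\le b$ contribute less than
$2b$, and there are at most $1+\log(\ell/b)$ other depths. Hence
$q\le b(3+\log(\ell/b))\le4b\log(\ell/b)$.
\end{proof}

The next lemma is the main step. Let $w$ be a strictly positive probability
distribution on $P$, and draw $p_1,p_2,\dots$ independently from $w$. Denote
by $N_k$ the number of different traces on $\{p_1,\dots,p_k\}$, the empty one
included if it occurs.

\begin{lemma}\label{lemma:sampling}
There is a tree $T$ such that
\begin{equation}\label{eq:sampling}
   \sum_{p\in P}w(p)c_T(p)\le1+8\log n\sum_{k=2,4,8,\dots}\frac{\E N_k}k.
\end{equation}
\end{lemma}
\begin{proof}
For $r\ge0$ partition $\{1,\dots,n\}$ into {\it cells of level $r$}, putting
$j$ and $j'$ together if $A_j$ and $A_{j'}$ have the same trace on the first
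$2^r-1$ sampled participants. Level $0$ has a single cell, and each level
refines the previous one. With probability one every participant is drawn
sooner or later, and from then on all cells are singletons. For each cell
take a balanced binary tree whose root is the cell and whose leaves are its
subcells on the next level; this is a single node if the cell does not split.
Gluing these together gives a random tree $T$. We prove that
(\ref{eq:sampling}) holds in expectation.

Fix a participant $p$. For a cell $C$ let $a_C$ be the number of its subcells
on the next level which contain some $j$ with $p\in A_j$, and let $b_C$ be
the number of those which contain some $j$ with $p\notin A_j$. A subcell may
be counted in both. Color a subcell black if it is full for $p$. Then $C$ has
at most $a_C$ black and exactly $b_C$ white subcells. Every edge of $T$ lies
in one of the balanced trees, so Lemma \ref{lemma:balanced} and the
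monotonicity of $\phi$ give
\begin{equation}\label{eq:levels}
   c_T(p)\le1+4\sum_{r\ge0}\Phi_r(p),\qquad
   \Phi_r(p)=\sum_{C\text{ of level }r}\phi(a_C,b_C).
\end{equation}

Fix $r$ and write $k=2^r$. The function $\Phi_r$ depends only on
$p_1,\dots,p_{2k-1}$, therefore
$$
   \E\sum_pw(p)\Phi_r(p)=\E\,\Phi_r(p_{2k}).
$$
For a fixed outcome of the sampling let $V\subseteq\{0,1\}^{2k}$ be the set
of incidence vectors of $A_1,\dots,A_n$ on the sequence $p_1,\dots,p_{2k}$.
Then $|V|=N_{2k}$. Let $(Y_1,\dots,Y_{2k})$ be a uniformly chosen element of
$V$. Entropies below refer to this choice, and expectations to the sampling.
A cell $C$ of level $r$ corresponds to a value of $(Y_1,\dots,Y_{k-1})$, and
its subcells to the extensions of this value to $2k-1$ coordinates. So among
the vectors of $V$ with this beginning exactly $a_C$ end in $1$ and exactly
$b_C$ end in $0$. Consequently
$$
   \Phi_r(p_{2k})=N_{2k}\,H(Y_{2k}\mid Y_1,\dots,Y_{k-1}).
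$$
Let $1\le i\le k$. Dropping conditions does not decrease the entropy.
Exchanging $p_i$ and $p_{2k}$ preserves both the distribution of the sample
and the value of $N_{2k}$. Thus
\begin{align*}
   \E\,\Phi_r(p_{2k})
   &\le\E\big[N_{2k}\,H(Y_{2k}\mid Y_1,\dots,Y_{i-1})\big]\\
   &=\E\big[N_{2k}\,H(Y_i\mid Y_1,\dots,Y_{i-1})\big].
\end{align*}
Add these $k$ inequalities. By the chain rule and $|V|\le n$ we get
$$
   k\cdot\E\,\Phi_r(p_{2k})\le\E\big[N_{2k}\,H(Y_1,\dots,Y_k)\big]
   \le\log n\cdot\E N_{2k}.
$$
Together with (\ref{eq:levels}) this proves the lemma.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\Gamma$ be any access structure with $n\ge2$ minimal qualified sets, and
let $x$ be admissible. Then some perfect linear scheme realizing $\Gamma$ has
$f(p)\le22\lceil\log n\rceil^2x(p)$ for every participant $p$.
\end{theorem}
\begin{proof}
Let $L=\lceil\log n\rceil$. Given $w$, put $\mu=\sum_pw(p)x(p)\ge1$.
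Admissibility gives $N_k\le1+x(p_1)+\dots+x(p_k)$, hence
$\E N_k/k\le3\mu/2$ for $k\ge2$. We use this for the first $L$ terms of the
sum in (\ref{eq:sampling}). As $N_k\le n$, the remaining terms add up to at
most $n/2^L\le1$. The right hand side of (\ref{eq:sampling}) is therefore at
most
$$
   1+12L^2\mu+8L\le21L^2\mu.
$$
Apply Lemma \ref{lemma:scheme}(b) with $y=21L^2x$ and $\eps=1$.
\end{proof}

\section{Lower bound}

In every perfect scheme the function $f$ is monotone and submodular, and
$f(\emptyset)=0$. It is also strictly monotone: $f(A)\ge f(B)+1$ if $A$ is
qualified and its subset $B$ is not. Besides these facts we use only the
following consequence of the Shannon inequalities.

\begin{lemma}[{\cite[Lemma 6]{universal}}]\label{lemma:step}
Let $B\subseteq C\subseteq A$ and $z\notin A$. If $A$ and $Cz$ are qualified
and $C$ is not, then $f(A)-f(B)\ge f(Az)-f(Bz)+1$.
\end{lemma}

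Let $\Gamma$ be irredundant. Choose a private member $z_j$ of each $A_j$, and
let $Q$ consist of all remaining participants. For $X\subseteq Q$ and a
nonempty $J\subseteq\{1,\dots,n\}$ put $Z_J=\{z_j:j\in J\}$ and
$$
   g(X,J)=f(QZ_J)-f\big((Q\setminus X)Z_J\big).
$$

\begin{lemma}\label{lemma:g}
The function $g$ has the following properties.
\begin{enumerate}
\item[\rm(a)] $0\le g(X,J)\le\sum_{p\in X}f(p)$.
\item[\rm(b)] $g(XX',J)\ge g(X,J)+g(X',J)$ when $X$ and $X'$ are disjoint.
\item[\rm(c)] If $A_i\cap X\not\subseteq A_j$ for all $i\in J$, then
$g(X,J)\ge g(X,J\cup\{j\})+1$.
\item[\rm(d)] If $A_i\cap X\ne\emptyset$ for all $i\in J$, then $g(X,J)\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from monotonicity and subadditivity, and (b) is
submodularity for $(Q\setminus X)Z_J$ and $(Q\setminus X')Z_J$. For the rest
let $A=QZ_J$ and $B=(Q\setminus X)Z_J$. The minimal qualified sets inside $A$
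are exactly the $A_i$ with $i\in J$; in particular $A$ is qualified. Under
the assumption of (c) we have $j\notin J$, and $C=B\cup(A_j\cap X)$ contains
none of these sets, while $Cz_j$ contains $A_j$. So Lemma \ref{lemma:step}
applies. Under the assumption of (d) the set $B$ is unqualified, and strict
monotonicity applies.
\end{proof}

\begin{theorem}\label{thm:lower}
In every perfect scheme realizing an irredundant structure the function
$p\mapsto f(p)$ is admissible. In particular, {\rm(\ref{eq:main})} holds for
all irredundant structures with $n\ge2$.
\end{theorem}
\begin{proof}
First let $X\subseteq Q$ and $t=t(X)\ge1$. Renumber the minimal qualified
sets so that $A_1\cap X,\dots,A_t\cap X$ are the different nonempty traces,
in order of nonincreasing size. None of them is contained in a later one, so
(a), (c) and (d) of Lemma \ref{lemma:g} give
$$
   \sum_{p\in X}f(p)\ge g(X,\{1\})\ge g(X,\{1,\dots,t\})+t-1\ge t.
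$$
The case of arbitrary $X$ follows from Claim \ref{claim:private}, since
$f(z_j)\ge f(A_j)-f(A_j\setminus\{z_j\})\ge1$. This proves admissibility and
the first inequality of (\ref{eq:main}). The second is Theorem
\ref{thm:upper} for the constant function $\rho(\Gamma)$.
\end{proof}

The random tree of Lemma \ref{lemma:sampling} does not depend on $x$, and for
the uniform distribution $w$ it is built from the list $A_1,\dots,A_n$ in
expected polynomial time. By the proof of Theorem \ref{thm:upper} its
expected cost $\sum_pc_T(p)$ is at most $21\lceil\log n\rceil^2\sum_px(p)$
for every admissible $x$. For an irredundant structure this one-bit scheme is
thus within a factor $O(\log^2n)$ of the smallest total relative share size,
even against nonlinear schemes with long secrets.

We now go beyond the limit set by Claim \ref{claim:limit}. Property (b), not
used so far, allows us to stop an independent sequence, cut $X$ in two, and
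continue on both halves. Each later minimal qualified set is then counted
once for every piece. Gains are collected over repeated halvings also in the
bound for the cube in \cite{cube}.

\begin{theorem}\label{thm:gap}
For every fixed $0\le\alpha<1$ and infinitely many $n$ there is an
irredundant structure with $n$ minimal qualified sets, trace density
$\Theta(n^\alpha)$, and complexity $\Omega(n^\alpha\log n)$.
\end{theorem}
\begin{proof}
Take integers $m\ge d\ge2$ and $h\ge2$, put $M=\binom md$, and let
$Q=\{0,1\}^h\times\{1,\dots,m\}$. For a binary word $v$ of length
$0\le|v|<h$ and a $d$-element set $S\subseteq\{1,\dots,m\}$ define
$$
   R_{v,S}=\{(y,a)\in Q: y\mbox{ begins with }v,\ a\in S\},\qquad
   A_{v,S}=(Q\setminus R_{v,S})\cup\{z_{v,S}\},
$$
where the $z_{v,S}$ are new participants. The $n=(2^h-1)M$ sets $A_{v,S}$ are
the minimal qualified sets of an irredundant structure $\Gamma$.

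We first estimate the trace density. Let $\emptyset\ne X\subseteq Q$, and let
$X_S$ be the part of $X$ with second coordinate in $S$. For fixed $S$ any two
of the sets $R_{v,S}\cap X\subseteq X_S$ are disjoint or nested, so at most
$2|X_S|$ different nonempty sets occur among them. Every element of $X$ lies
in $\binom{m-1}{d-1}=dM/m\ge1$ of the sets $X_S$. Therefore
$$
   t(X)\le1+2|X|\,dM/m\le3|X|\,dM/m,
$$
and by Claim \ref{claim:private} the last bound holds for all $X\subseteq P$.
On the other hand the sets $R_{v,S}$ are all different, so
$t(Q)\ge n-1\ge2^{h-1}M$. Thus
\begin{equation}\label{eq:density}
   \frac M{2m}\le\rho(\Gamma)\le\frac{3dM}m.
\end{equation}

Now take any perfect scheme realizing $\Gamma$. For $0\le i<h$ let
$\mathcal X_i$ be the partition of $Q$ according to the last $h-1-i$ letters
of $y$. It has $2^{h-1-i}$ classes, $\mathcal X_{h-1}=\{Q\}$, and
$\mathcal X_{i-1}$ refines $\mathcal X_i$. Put the pairs $(v,S)$ into $J$ one
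at a time, in order of nonincreasing $|v|$. While the pairs with $|v|=i$ are
being added, keep track of
$$
   G=\sum_{X\in\mathcal X_i}g(X,J).
$$
After the first pair $G\le\sum_{p\in Q}f(p)$, and $G$ is never negative. By
Lemma \ref{lemma:g}(b) it does not increase when $\mathcal X_i$ is replaced
by $\mathcal X_{i-1}$.

Consider the addition of any later pair $(v,S)$, with $|v|=i$. Let
$X\in\mathcal X_i$ be the class with ending $y'$. It contains the elements
$(v0y',a)$ and $(v1y',a)$, $a\in S$, and none of these is in $A_{v,S}$. We
check that one of them is in $A_{v',S'}$ for each earlier pair $(v',S')$. If
$S'\ne S$, take $a\in S\setminus S'$. Otherwise $v'\ne v$ and $|v'|\ge|v|$,
so $v0y'$ and $v1y'$ cannot both begin with $v'$. Hence Lemma
\ref{lemma:g}(c) applies to every class, and $G$ drops by at least
$2^{h-1-i}$.

There are $2^iM$ pairs with $|v|=i$. Leaving out the very first pair,
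$$
   \sum_{p\in Q}f(p)\ge h2^{h-1}M-1\ge(h-1)2^{h-1}M.
$$
Dividing by $|Q|=2^hm$ and using (\ref{eq:density}) we obtain
$$
   \sigma(\Gamma)\ge\frac{(h-1)M}{2m}\ge\frac{h-1}{6d}\,\rho(\Gamma).
$$

Finally fix $d$ with $d-1>\alpha d$, put $\beta=\alpha/(d-1-\alpha d)$ and
$m=\lceil d2^{\beta h}\rceil$, and let $h$ grow. Then
$n=\Theta(2^{(1+\beta d)h})$, so $h=\Theta(\log n)$, and (\ref{eq:density})
gives $\rho(\Gamma)=\Theta(2^{\beta(d-1)h})=\Theta(n^\alpha)$.
\end{proof}

\section{Excluding universal structures}

When the number of traces is bounded by a polynomial of degree at least two,
the sum in (\ref{eq:sampling}) is dominated by geometric series and only one
logarithm is lost. The upper bounds of this section do not assume
irredundance.

A set $X$ is {\it shattered} if all of its subsets are traces. The {\it VC
dimension} of $\Gamma$ is the largest size of a shattered set. If it is at
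most $d$, then by the Sauer--Shelah lemma \cite{sauer,shelah} there are at
most $\sum_{i\le d}\binom ki\le(ek/d)^d$ traces on any set of at most $k$
participants, for every $k\ge d$.

\begin{theorem}\label{thm:vc}
Let $2\le d\le\log n$. The largest complexity of an access structure with $n$
minimal qualified sets and VC dimension at most $d$ lies between
$$
   \frac12\cdot\frac{n^{1-1/d}}d\qquad\mbox{and}\qquad
   121\log n\cdot\frac{n^{1-1/d}}d.
$$
\end{theorem}
\begin{proof}
Put $K=dn^{1/d}/e$ and consider the sum in (\ref{eq:sampling}). As
$N_k\le n$, the terms with $k>K$ add up to at most $2n/K$. For
$d\le k\le K$ we have $N_k\le n(k/K)^d\le n(k/K)^2$, so these terms also add
up to at most $2n/K$. For $k<d$ use $N_k\le2^k$. The value $2^k/k$ at least
doubles from one term to the next, so these terms add up to at most
$2\cdot2^d/d\le4n^{1-1/d}/d$. The whole sum is at most
$(4e+4)n^{1-1/d}/d<15n^{1-1/d}/d$, whatever $w$ is. Lemmas
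\ref{lemma:sampling} and \ref{lemma:scheme}(b) give the upper bound.

For the lower bound take $d$ disjoint groups of $\lceil n^{1/d}\rceil$
participants, and $n$ different sets having one member in each group. Add a
new private participant $z_j$ to the $j$-th set, discard the unused
participants, and call the resulting structure $\Gamma_{n,d}$. There are $n$
nonempty traces on the at most $2dn^{1/d}$ members of the groups, so Theorem
\ref{thm:lower} gives the required complexity. A shattered set of size $d+1$
would be one of the $A_j$. But $\{z_j\}$ is not a trace on $A_j$, so the VC
dimension is at most $d$.
\end{proof}

Every structure has VC dimension at most $\lfloor\log n\rfloor$. For this
value of $d$ the theorem gives back the two bounds of \cite{universal}, apart
from the constants.

For the last result we need a theorem of Keevash, Leader, Long and Wagner
\cite{venn}: there is an absolute constant $C$ such that among any $Ck^3$ or
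more different subsets of a $k$-element set there are three whose Venn
diagram has all eight regions nonempty.

\begin{theorem}\label{thm:free}
Fix $u\ge3$, and let $s_u(n)$ be the largest complexity of an access
structure with $n$ minimal qualified sets, no $u$ of which form a universal
collection. Then
$$
   s_u(n)=\Omega\big(n^{1-1/(2^{u-1}-1)}\big)\quad\mbox{and}\quad
   s_u(n)=O\big(n^{1-1/(2^u-1)}\log n\big).
$$
For $u=3$ the first exponent is exact: $s_3(n)=\Omega(n^{2/3})$ and
$s_3(n)=O(n^{2/3}\log n)$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. For the lower bound it suffices to show that
$\Gamma_{n,d}$ with $d=2^{u-1}-1$ has no universal collection of size $u$.
Suppose that $A_1,\dots,A_u$ is one. The set $A_1$ has $2^{u-1}$ members and
is divided into $2^{u-1}$ nonempty regions, so each of these has a single
member. Choose $p\in(A_2\cap\dots\cap A_u)\setminus A_1$. As $u\ge3$, it is
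not private, and so it belongs to one of the groups. The member $q$ of $A_1$
in that group differs from $p$, and hence lies in none of $A_2,\dots,A_u$.
Then $q$ and $z_1$ are in the same region, a contradiction.

For the general upper bound we use an observation of Assouad \cite{assouad}.
If $2^u$ participants are shattered, label them by the vectors of
$\{0,1\}^u$, and for each $i$ choose a minimal qualified set whose trace
consists of the vectors with $i$-th coordinate $1$. These $u$ sets form a
universal collection. So our structures have VC dimension at most $2^u-1$,
and Theorem \ref{thm:vc} applies.

Let $u=3$. If three traces on $X$ divide $X$ into eight nonempty regions,
then the corresponding minimal qualified sets form a universal collection.
Hence $N_k\le\min\{n,Ck^3\}$ by \cite{venn}. In the sum in
(\ref{eq:sampling}) the terms with $k\le n^{1/3}$ add up to at most
$2Cn^{2/3}$, and the others to at most $2n^{2/3}$. Lemmas
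\ref{lemma:sampling} and \ref{lemma:scheme}(b) finish the proof.
\end{proof}

\end{document}
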